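# Defending Elections Against Viral Misinformation in Real Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Voters who receive a false story often pass it on, and the known guarantees for blocking a random cascade on a general network lose polynomial factors. We study a defender who knows the transmission probabilities, watches an independent cascade launched by a one-time attack, and can block individual transmissions and immunize individual voters as the story spreads. We compare this defender with a *clairvoyant* who has $k$ interventions and knows the outcome of every transmission in advance.

On every $n$-voter network and against every attack, a polynomial-time policy with $O\big(\frac{k}{\epsilon\eta}\log\frac n\eta\big)$ interventions has expected loss at most $1+\eta$ times the clairvoyant's, plus $\eta$, provided the clairvoyant faces transmission odds that are $1+\epsilon$ times larger. For constant $\eta$, the overhead $\log(n)/\epsilon$ is optimal over a polynomial range of $k$ and $\epsilon$, even with unlimited computation. Without the clairvoyant's handicap, the worst-case overhead is polynomial. On each network, however, one more logarithmic factor removes the handicap from the minimax guarantee for all but a small set of values of the story's overall virality. These results come from a general reduction of real-time control to offline optimization, which uses a single sampled scenario.

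## Introduction

An election can be swayed by a false story that few voters receive from its author. The author pays to place it before a small audience, and that audience forwards it. A defense must therefore contend with both a strategic attacker and an unpredictable cascade.

Wilder and Vorobeychik (2019) addressed the first difficulty. In their zero-sum game the attacker buys advertising channels and the defender protects channels. With a logarithmically enlarged budget, their defender comes within a factor of 2 of the minimax loss, up to a small additive error. Voters in that game never forward the story. Once they do, much less is known, even when the starting points of the cascade are given. For a defender who removes edges in advance, the best bicriteria guarantee we know on general networks loses a factor $O(n^{2/3})$ in both budget and spread (Babay et al. 2022).

A platform, however, need not act in advance. It can watch a story move and intervene along the way. This leads to our question: *how well can a defender do by reacting to a cascade, on an arbitrary network?*

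The resulting control problem has exponentially many states, and the defender's choices determine which random outcomes it gets to see. We compete against an even stronger benchmark than the optimal policy: a clairvoyant who has $k_d$ interventions and knows the attack and all of the randomness. Throughout, the attack is launched once, the cascade follows the independent cascade model with known probabilities, and interventions act on individual voters or transmissions and always succeed. Our contributions are as follows.

1. For any *monotone process* driven by independent events that can be vetoed, we reduce real-time control to one offline problem. The policy repairs one sampled scenario, swaps the true outcomes into it as they occur, and intervenes only when a swap would push the loss above its initial value.

2. For *social networks*, this gives a polynomial-time policy that is within a factor $1+\eta$ of the clairvoyant against every attack, up to a small additive error. The clairvoyant is handicapped by a factor $1+\epsilon$ in the transmission odds, and for constant $\eta$ our budget is $O(k_d\log(n)/\epsilon)$. The guarantee covers the whole loss distribution, so it also bounds the probability that the election is overturned.

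3. We give two guarantees with *no handicap*. For constant $\eta$, a budget of $\tilde O(\sqrt{nk_d})$ always suffices. A budget of $O(k_d\log^2 n)$ gives the minimax guarantee for all virality levels outside a set of arbitrarily small constant measure.

4. We prove a matching *lower bound* of $\Omega(k_d\log(n)/\epsilon)$ for every real-time policy, when $k_d\le n^{1/4}$ and $n^{-1/2000}\le\epsilon\le 1/24$.

## Problem Formulation

There is a set $V$ of $n\ge2$ voters, joined by a simple directed graph $(V,E)$. Each edge $e$ has a transmission probability $p_e\in[0,1]$. We set $\theta_v=1$ if voter $v$ initially opposes the attacker's candidate, and $\theta_v=0$ otherwise. The defender knows the graph, $p$ and $\theta$.

The attacker chooses a set $S_a$ of at most $k_a$ advertising channels. These reach a possibly random set $S\subseteq V$ of *seeds*, independently of all later randomness. The seeds are the voters newly exposed in round 0. Each round has three steps.

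1. The defender sees the newly exposed voters and may **immunize** any of them permanently. The others become *active*.
2. Each newly active voter makes one attempt along each of its edges $e$ to a voter not yet exposed. The attempt succeeds independently with probability $p_e$.
3. The defender sees the successful attempts and may **block** any of them. The recipients of the remaining ones are newly exposed in the next round.

Without interventions this is the independent cascade model (Kempe, Kleinberg, and Tardos 2003). Each immunization or block costs one unit of budget, and the budget may never be exceeded. The defender's *loss* is the sum of $\theta_v$ over the voters who become active.

Equivalently, each edge is declared *live* in advance with probability $p_e$, and attempts succeed exactly on live edges. For a budget $k_d\ge1$ and a set $y$ of live edges, define

$$\mathrm{OPT}(y,S)=\min_{D\subseteq V,\ |D|\le k_d}\ \sum_{v\in V}\theta_v\,\mathbf 1[\text{some live path from $S$ to $v$ has no vertex in $D$}].$$

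This is the clairvoyant's loss. It is a lower bound, scenario by scenario, on the loss of every defender with budget $k_d$. To see this, let $D$ contain that defender's immunized voters and the recipients of its blocked attempts.

To handicap the clairvoyant, we multiply the odds $p_e/(1-p_e)$ of each edge by $1+\epsilon$. This replaces $p_e$ with

$$\phi_\epsilon(p_e)=\frac{(1+\epsilon)p_e}{1+\epsilon p_e},$$

which leaves probabilities 0 and 1 unchanged. Let $\mathrm{OPT}_\epsilon(S)$ be the random variable $\mathrm{OPT}(y,S)$ when $y$ is drawn with these probabilities, and let

$$\tau_\epsilon=\max_{|S_a|\le k_a}\mathbb E\,[\mathrm{OPT}_\epsilon(S)].$$

Then $\tau_0$ is at most the minimax value of the game with budget $k_d$, whether the defender reacts in real time or commits to a mixed strategy over sets of voters.

## Related Work

Three lines of work are relevant. The first concerns defenders who act in advance. Tsai, Nguyen, and Tambe (2012) and Jia et al. (2020) study attacker-defender games with network diffusion, using heuristic oracles or surrogate objectives. For fixed seeds and deterministic spread, Hayrapetyan et al. (2005) give a constant bicriteria approximation, and we use their Lagrangian cut argument as our offline step. For random spread, Babay et al. (2022) obtain constant or logarithmic factors when all cuts are large or the expected number of live paths is polynomial, along with the general bound quoted above. Our results are not directly comparable with these. Our defender has more information, our benchmark is stronger, and Theorem 2 handicaps that benchmark.

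The second line concerns adaptive control. Drakopoulos, Ozdaglar, and Tsitsiklis (2014) and Yi et al. (2022) design curing policies for SIS epidemics and bound the extinction time when the budget exceeds a width parameter of the graph. Cetin, Chen, and Goldberg (2025) and Zhang and Jaillet (2025) solve multistage stochastic programs from a simulator, with exogenous information and additive error proportional to the horizon. We know of no earlier polynomial-time policy with a polylogarithmic bicriteria guarantee for containing an independent cascade on an arbitrary network.

The third line supplies several of our ingredients.

- Steering a sequence of random bits with few changes goes back to Lichtenstein, Linial, and Saks (1989). The closest algorithm is that of Etesami, Mahloujifar, and Mahmoody (2020). Its running time is polynomial in the inverse probability of the target set, which in our setting can be exponentially large.
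- Competing with a clairvoyant from one sample is the theme of Azar, Kleinberg, and Weinberg (2014).
- Our swap is a heat-bath update. Replacing simulated outcomes by real ones also underlies the stationary contention resolution schemes of Aminian, Niazadeh, and Nuti (2026).
- The thinning step in our analysis is the sprinkling argument of Aizenman et al. (1983).
- The averaging behind Theorem 4 is in the spirit of loose competitiveness (Young 1994).

The new step is an exponential moment bound on the number of interventions. It needs only a density bound on the initial scenario, so we never have to sample from a stationary distribution or estimate the probability of a rare event.

## Monotone processes

We first set the graph aside. A *monotone process* has a set $I$ of $m$ events, with independent outcomes $x_e\in\{0,1\}$ and $\Pr[x_e=1]=p_e$. It also has a nondecreasing loss function $L:\{0,1\}^I\to\{0,\dots,n\}$.

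The process unfolds as a decision tree that evaluates $L$. The tree reads each event at most once, and $L$ is constant on the inputs that lead to any one leaf. When the tree reads $e$, the defender sees $x_e$ and may *veto* a 1, turning it into a 0. The tree branches on the value that remains.

Suppose we have an offline algorithm that maps a complete scenario $y\in\{0,1\}^I$ to a set $D(y)$ of at most $k$ events to veto. Write $P_r$ for the product distribution with marginals $r$, and $z^{e\to1}$ for the vector $z$ with coordinate $e$ set to 1.

> **Algorithm 1** SampleAndSwap$(\hat p)$
>
> 1. Draw $y\sim P_{\hat p}$.
> 2. Let $z$ be $y$ with the coordinates in $D(y)$ set to 0, and let $\ell=L(z)$.
> 3. **For** each event $e$ that the process reads:
>    - **if** $x_e=0$, set $z_e=0$;
>    - **else if** $L(z^{e\to1})\le\ell$, set $z_e=1$;
>    - **else** veto $e$, and leave $z_e=0$.

We call $z$ the *plan*. It holds the actual values for the past and sampled values for the future, and it always satisfies $L(z)\le\ell$. The final loss is therefore at most $\ell$. The difficulty is to bound the number of vetoes, because the algorithm never solves the offline problem again, even after the whole sample has been overwritten.

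**Theorem 1.** *The loss of Algorithm 1 is always at most $\ell$. Let $N$ be its number of vetoes, let $\delta\in(0,1]$, and let*

$$\Lambda=k\ln\frac{6m}{\delta}+\ln\frac{4(n+1)}{\delta^2}.$$

*(a) If $\epsilon\in(0,1]$ and $\hat p_e\ge\phi_\epsilon(p_e)$ for all $e$, then $N\le\Lambda/\ln(1+\epsilon)$ with probability at least $1-\delta$.*

*(b) If $\hat p=p$ and every path in the tree reads at most $s$ ones, where $s\ge 1$, then $N\le4\Lambda+4\sqrt{s\Lambda}$ with probability at least $1-\delta$.*

The idea for part (a) is as follows. The offline algorithm changes only $k$ coordinates. So, after a negligible perturbation, the initial plan has density at most $e^{\Lambda}$ with respect to a product distribution.

Now weight each execution by $(1+\epsilon)^N$, and fix all coordinates of the plan except the event $e$ being read. If both values of $z_e$ are allowed, the algorithm simply resamples $z_e$, which preserves the density bound. If only $z_e=0$ is allowed, its reference probability rises from $1-\hat p_e$ to $1-p_e$, while its expected weight is multiplied by $1+\epsilon p_e$. The first change pays for the second, because

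$$\big(1-\phi_\epsilon(p_e)\big)(1+\epsilon p_e)=1-p_e.$$

Hence the weighted distribution obeys the same density bound at every step, and its total mass is at most $e^\Lambda$. The full proof is in Appendix A.

Part (a) does not depend on the length of the process except through $\ln m$. It also requires only upper estimates of the probabilities.

## Social networks

A cascade is a monotone process with one event for each edge and one for each voter. A voter's event has probability 1, and vetoing it is an immunization. Vetoing an edge's event is a block. It remains to supply the offline algorithm.

**Lemma 1.** *Given $y$, $S$ and $\eta\in(0,1]$, one can use $n+1$ minimum cut computations to find a set of at most $(1+1/\eta)k_d$ voters whose immunization leaves loss at most $(1+\eta)\,\mathrm{OPT}(y,S)$.*

Combining this lemma with Theorem 1 gives our main result.

**Theorem 2.** *Let $\epsilon,\eta,\delta\in(0,1]$. On every network there is a randomized polynomial-time policy with budget $O\big(\frac{k_d}{\epsilon\eta}\log\frac n\delta\big)$ such that, for every seed set $S$ and every $\Delta\ge0$,*

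$$\Pr[\mathrm{loss}>(1+\eta)\Delta]\ \le\ \Pr[\mathrm{OPT}_\epsilon(S)>\Delta]+\delta,$$

$$\mathbb E[\mathrm{loss}]\ \le\ (1+\eta)\,\mathbb E[\mathrm{OPT}_\epsilon(S)]+\delta n.$$

*In particular, with $\delta=\eta/n$, its expected loss against every attacker strategy is at most $(1+\eta)\tau_\epsilon+\eta$. If running time is unrestricted, both displayed inequalities hold with $\eta=0$ and budget $O\big(\frac{k_d}{\epsilon}\log\frac n\delta\big)$.*

The guarantee holds for each seed set separately. The defender therefore needs no knowledge of the channels or of $k_a$, and never solves the attacker's best response problem.

The first inequality also protects the outcome of the election. Suppose the attacker wins when more than $\Delta$ voters switch. This happens with probability at most $\delta$ plus the probability that the handicapped clairvoyant loses more than $\Delta/(1+\eta)$ voters. One policy achieves this for every margin at once.

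## Removing the handicap

We now compare our defender with a clairvoyant who faces exactly the same probabilities. Part (b) of Theorem 1 gives a guarantee for every instance.

**Theorem 3.** *Let $\eta,\delta\in(0,1]$ and $\kappa=\frac{k_d}{\eta}\log\frac n\delta$. A randomized polynomial-time policy with budget $O(\kappa+\sqrt{n\kappa})$ satisfies both displayed inequalities of Theorem 2 with $\epsilon=0$.*

A polylogarithmic overhead is enough except near sharp transitions in the value of the game. Say that a story has *virality* $t\in\mathbb R$ if the odds of every network edge are multiplied by $e^t$. Let $\tau(t)$ be the value of $\tau_0$ for such a story. This function is nondecreasing and bounded by $n$, so it cannot rise steeply in many places.

**Theorem 4.** *Let $\eta\in(0,1]$ and $\beta\in(0,\frac12]$. For every network and every collection of channels, there is a set $B\subseteq\mathbb R$ of Lebesgue measure at most $\beta$ with the following property. For every virality $t\notin B$, a randomized polynomial-time policy with budget $O\big(\frac{k_d}{\beta\eta^2}\log^2\frac n\eta\big)$ has expected loss at most $(1+\eta)\tau(t)+\eta$ against every attacker strategy.*

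The policy knows the story's transmission probabilities but does not need to know $B$.

## Limits of real-time defense

We first note that reacting is essential. Take three groups of $g$ voters. The first group consists of the seeds, and only the third has $\theta_v=1$. Join every voter in the first group to every voter in the second with probability $1/g^2$, and every voter in the second to every voter in the third with probability 1.

A defender who immunizes at most $g/2$ voters in advance loses at least $g/2$ voters with probability at least $1-e^{-1/4}$. A real-time defender with budget $j$ can block every successful attempt by the seeds, except with probability at most $1/(j+1)!$.

Our final result shows that the overhead in Theorem 2 is the price of not knowing the future.

**Theorem 5.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $1\le k_d\le n^{1/4}$ and all $n^{-1/2000}\le\epsilon\le\frac1{24}$. There are a network with $n$ voters and a seed set $S$ for which:*

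- *$\mathrm{OPT}_\epsilon(S)=0$ with probability at least $1-n^{-2}$;*
- *every real-time policy with budget at most $c\,k_d\ln(n)/\epsilon$ has loss at least $n/5$ with probability at least $7/8$.*

The theorem applies regardless of running time. Since the clairvoyant does at least as well without a handicap, taking $\epsilon=n^{-1/2000}$ shows that a polynomial overhead is unavoidable in Theorem 3. We do not determine its exponent.

The construction is a long series of stages, each consisting of a gate voter in parallel with a near-critical cascade. The clairvoyant immunizes the gate of a rare stage whose cascade will die out. A real-time defender must decide about each gate before seeing that cascade.

**Conclusion:** A defender who reacts to an independent cascade can compete with one who knows the future, on any network and in polynomial time. When the clairvoyant's odds are handicapped by $1+\epsilon$, the budget overhead is $\Theta(\log(n)/\epsilon)$ in the range of Theorem 5. It remains open to obtain similar guarantees when the attacker adds seeds over time, when interventions can fail, or when the defender can immunize voters but cannot block transmissions.

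## References

Aizenman, M.; Chayes, J. T.; Chayes, L.; Fröhlich, J.; and Russo, L. 1983. On a sharp transition from area law to perimeter law in a system of random surfaces. *Communications in Mathematical Physics* 92.

Aminian, M. R.; Niazadeh, R.; and Nuti, P. 2026. Stationary online contention resolution schemes. Preprint.

Azar, P. D.; Kleinberg, R.; and Weinberg, S. M. 2014. Prophet inequalities with limited information. In *SODA*.

Babay, A.; Dinitz, M.; Srinivasan, A.; Tsepenekas, L.; and Vullikanti, A. 2022. Controlling epidemic spread using probabilistic diffusion models on networks. arXiv:2202.08296.

Cetin, S.; Chen, Y.; and Goldberg, D. A. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Drakopoulos, K.; Ozdaglar, A.; and Tsitsiklis, J. N. 2014. An efficient curing policy for epidemics on graphs. arXiv:1407.2241.

Etesami, O.; Mahloujifar, S.; and Mahmoody, M. 2020. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*.

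Hayrapetyan, A.; Kempe, D.; Pál, M.; and Svitkina, Z. 2005. Unbalanced graph cuts. In *ESA*.

Jia, F.; Zhou, K.; Kamhoua, C.; and Vorobeychik, Y. 2020. Blocking adversarial influence in social networks. arXiv:2011.01346.

Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. In *KDD*.

Lichtenstein, D.; Linial, N.; and Saks, M. 1989. Some extremal problems arising from discrete control processes. *Combinatorica* 9.

Tsai, J.; Nguyen, T. H.; and Tambe, M. 2012. Security games for controlling contagion. In *AAAI*.

Wilder, B., and Vorobeychik, Y. 2019. Defending elections against malicious spread of misinformation. In *AAAI*. arXiv:1809.05521.

Yi, Y.; Shan, L.; Wang, S.; Paré, P. E.; and Johansson, K. H. 2022. Dynamic curing and network design in SIS epidemic processes. arXiv:2211.06028.

Young, N. 1994. The $k$-server dual and loose competitiveness for paging. *Algorithmica* 11.

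Zhang, J., and Jaillet, P. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## Appendix A: Analysis of SampleAndSwap

Call a step of Algorithm 1 *free* if $L(z^{e\to1})\le\ell$ just before $x_e$ is read. A free step sets $z_e=x_e$. At any other step, $z_e$ is 0 and stays 0, and there is a veto exactly when $x_e=1$.

Since $L$ is nondecreasing, every step preserves $L(z)\le\ell$. The final plan agrees with every value on which the tree branched. The loss therefore equals $L(z)$, which is at most $\ell$.

Both parts of Theorem 1 follow from the next lemma.

**Lemma 2.** *Run the loop of Algorithm 1 from a random pair $(Z,\ell)$ that is independent of $x\sim P_p$, where $\ell\in\{0,\dots,n\}$ and $L(Z)\le\ell$. Suppose that $\Pr[Z=z]\le M\,P_r(z)$ for all $z$. Let $b\ge1$ and $a_e(0),a_e(1)>0$ satisfy, for every $e$,*

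$$(1-p_e)a_e(0)+p_ea_e(1)=1,\tag{1}$$

$$(1-r_e)(1-p_e+bp_e)\le(1-p_e)a_e(0).\tag{2}$$

*Let $W=b^N\prod a_e(x_e)$, where the product is over the free steps. Then $\mathbb E[W]\le(n+1)M$.*

*Proof.* Fix $j\in\{0,\dots,n\}$. It suffices to show that $\mathbb E[W\,\mathbf 1\{\ell=j\}]\le M$.

Put $w_e(0)=(1-p_e)a_e(0)$ and $w_e(1)=p_ea_e(1)$. For a node $h$ of the decision tree, let $w(h)$ be the product of these numbers along the path to $h$. By (1), the values $w(h)$ sum to 1 over the leaves.

Let $U_h$ be the set of events not yet read on arrival at $h$, and let $W_h$ be the part of $W$ accumulated by then. Define

$$\nu_h(z)=\mathbb E\big[W_h\,\mathbf 1\{\ell=j,\ \text{the process arrives at $h$ with plan $z$}\}\big].$$

This is zero unless $L(z)\le j$ and $z$ agrees with the path to $h$. We claim that

$$\nu_h(z)\le M\,w(h)\,P_r(z|_{U_h})\quad\text{for all }h,z,\tag{3}$$

where $P_r(z|_{U})$ is the probability of the coordinates of $z$ in $U$. At the root this follows from the hypothesis.

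Suppose that (3) holds at a node $h$ which reads $e$ and has children $h_0$ and $h_1$. Fix all coordinates other than $e$, and let $z^0$ and $z^1$ be the two completions. The step changes only coordinate $e$, so only these two plans can lead to $z^0$ or $z^1$. Put $C=M\,w(h)\,P_r(z^0|_{U_h\setminus\{e\}})$. Then

$$\nu_h(z^0)\le C(1-r_e),\qquad\nu_h(z^1)\le Cr_e.$$

We must show that $\nu_{h_i}(z^i)\le Cw_e(i)$ for $i=0,1$. Since $e$ has not been read, $x_e$ is independent of the execution up to $h$.

*Case 1: $L(z^1)\le j$.* The step is free from either plan. Hence

$$\nu_{h_i}(z^i)=\big(\nu_h(z^0)+\nu_h(z^1)\big)w_e(i)\le Cw_e(i).$$

*Case 2: $L(z^1)>j$.* Then $\nu_h(z^1)=\nu_{h_1}(z^1)=0$. From $z^0$ the process moves to $h_0$, and its weight is multiplied by $b$ exactly when $x_e=1$. By (2),

$$\nu_{h_0}(z^0)=\nu_h(z^0)(1-p_e+bp_e)\le C(1-r_e)(1-p_e+bp_e)\le Cw_e(0).$$

This proves (3). Summing it over the leaves $h$ and the plans that agree with $h$ gives $\mathbb E[W\,\mathbf 1\{\ell=j\}]\le M$. ∎

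*Proof of Theorem 1.* The bound on the loss was shown above. For the bounds on $N$, we analyze a slightly perturbed experiment. Put $\alpha=\delta/(6m)$ and $r_e=(1-\alpha)\hat p_e$, and note that

$$(n+1)\alpha^{-k}=e^\Lambda\delta^2/4.\tag{4}$$

*Perturbing the plan.* Let $\xi\in\{0,1\}^I$ have independent coordinates, each equal to 0 with probability $\alpha$. Let $Z$ be the coordinatewise minimum of $\xi$ and the initial plan, and leave $\ell$ unchanged. Then $L(Z)\le\ell$.

Given $y$, the vector $Z$ is distributed as $y\wedge\xi$ conditioned on $\xi$ vanishing on $D(y)$. That condition has probability at least $\alpha^k$, so

$$\Pr[Z=z\mid y]\le\alpha^{-k}\Pr[y\wedge\xi=z\mid y].$$

Averaging over $y$ gives $\Pr[Z=z]\le\alpha^{-k}P_r(z)$.

*Perturbing the outcomes.* In part (a), replace $p_e$ by $\tilde p_e=\min\{p_e,\phi_\epsilon^{-1}(r_e)\}$. The map $\phi_\epsilon$ is an increasing bijection of $[0,1]$ with derivative at least $1/(1+\epsilon)\ge\frac12$. Since $r_e\ge\phi_\epsilon(p_e)-\alpha$, we have $0\le p_e-\tilde p_e\le2\alpha$. In part (b), take $\tilde p_e=r_e$, which obeys the same bound.

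The original and perturbed experiments can be coupled to coincide except with probability $3m\alpha=\delta/2$. It therefore suffices to prove each bound in the perturbed experiment with failure probability $\delta/2$.

*Part (a).* Apply Lemma 2 with $a_e\equiv1$ and $b=1+\epsilon$. Condition (2) reads $(1-r_e)(1+\epsilon\tilde p_e)\le1-\tilde p_e$. This is equivalent to $r_e\ge\phi_\epsilon(\tilde p_e)$, which holds by construction. By (4), $\mathbb E[(1+\epsilon)^N]\le e^\Lambda\delta^2/4$. Markov's inequality gives

$$\Pr[N\ln(1+\epsilon)>\Lambda]\le\delta^2/4\le\delta/2.$$

*Part (b).* Let $u\in(0,\frac12]$. Apply Lemma 2 with

$$b=1+u,\qquad a_e(i)=\frac{(1-u)^i}{1-ur_e}.$$

Condition (1) is immediate, and (2) holds because $1+ur_e\le1/(1-ur_e)$. So $\mathbb E[W]\le e^\Lambda\delta^2/4$.

Let $W'$ be the product of $(1-u^2)^{x_e}/a_e(x_e)$ over the free steps. Whether a step is free is determined before its outcome is read. Given the past, the factor from a free step has expectation $(1-ur_e)(1+ur_e)\le1$. Hence $\mathbb E[W']\le1$.

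At most $s$ free steps have $x_e=1$, so $WW'\ge(1+u)^N(1-u^2)^s$. By the Cauchy-Schwarz inequality, $\mathbb E[\sqrt{WW'}]\le e^{\Lambda/2}\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$,

$$N\ln(1+u)\le\Lambda+s\ln\frac1{1-u^2}.$$

For $u\le\frac12$ we have $\ln(1+u)\ge\frac34u$ and $\ln\frac1{1-u^2}\le\frac43u^2$. Thus $N\le2\Lambda/u+2su$. Taking $u=\min\{\frac12,\sqrt{\Lambda/s}\}$ gives $N\le4\Lambda+4\sqrt{s\Lambda}$. ∎

## Appendix B: Offline best response

The following argument adapts Hayrapetyan et al. (2005) to the removal of voters.

*Proof of Lemma 1.* Let $f(D)$ be the loss in scenario $y$ when $D$ is immunized. For $\lambda>0$, we minimize $f(D)+\lambda|D|$ by a minimum cut. Split each voter $v$ into nodes $v^-$ and $v^+$, and create these arcs:

- $v^-\to v^+$ with capacity $\lambda$, and $v^+\to\text{sink}$ with capacity $\theta_v$;
- $\text{source}\to v^-$ for each seed $v$, and $u^+\to v^-$ for each live edge $(u,v)$, all with infinite capacity.

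Given $D$, put $v^-$ on the source side if $v$ is exposed, and $v^+$ if $v$ is active. This cut has capacity at most $f(D)+\lambda|D|$.

Conversely, given a finite cut, let $D$ be the set of voters whose arc $v^-\to v^+$ is cut. By induction along live paths, every voter who is active under $D$ has $v^+$ on the source side. The capacity is therefore at least $f(D)+\lambda|D|$.

Compute a minimizer for $\lambda=1/(k_d+1)$ and for $\lambda=\eta j/k_d$, $j=1,\dots,n$. Let $j^*=\mathrm{OPT}(y,S)$.

- If $j^*=0$, the first minimizer has $f(D)+\lambda|D|\le\lambda k_d<1$. So $f(D)=0$ and $|D|\le k_d$.
- If $j^*\ge1$, the minimizer for $j=j^*$ has $f(D)+\lambda|D|\le(1+\eta)j^*$. So $f(D)\le(1+\eta)j^*$ and $|D|\le(1+1/\eta)k_d$.

Among the minimizers of size at most $(1+1/\eta)k_d$, return one with the least loss. ∎

## Appendix C: Network case

*Proof of Theorems 2 and 3.* Fix the seed set $S$, which the defender sees in round 0. Let $I=E\cup V$, so that $m\le n^2$, and set $p_v=1$ for each voter. Let $L(z)$ be the sum of $\theta_v$ over the voters reachable from $S$ by a path whose edges and voters all have value 1 in $z$. This function is nondecreasing and is computed by one graph search.

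In each round, the decision tree first reads the events of the newly exposed voters, in a fixed order. It then reads the edges from newly active voters to voters not yet exposed, also in a fixed order. It skips an edge if an earlier edge in that round, with value 1 after any veto, has the same recipient. Skipped edges do not affect the cascade.

With immunizations and blocks as vetoes, this tree reproduces the cascade, and it branches only on the values that remain after vetoes. At a leaf, every exposed voter's event has been read. Every edge from an active voter to an unexposed voter has been read with value 0. Hence $L$ is constant on the leaf and equals the loss. A path reads at most $2n$ ones, since each voter accounts for its own event and at most one incoming edge.

Run Algorithm 1 with the offline algorithm of Lemma 1. Then $k\le2k_d/\eta$, so $\Lambda=O\big(\frac{k_d}\eta\log\frac n\delta\big)$. For Theorem 2, take $\hat p=\phi_\epsilon(p)$ and let the budget $K$ be the bound in Theorem 1(a). For Theorem 3, take $\hat p=p$ and let $K$ be the bound in Theorem 1(b) with $s=2n$. If a veto would exceed the budget, stop intervening.

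With probability at least $1-\delta$ this never happens, and then

$$\mathrm{loss}\le\ell\le(1+\eta)\,\mathrm{OPT}(y,S).$$

Otherwise the loss is at most $n$. Since $\mathrm{OPT}(y,S)$ has the distribution of $\mathrm{OPT}_\epsilon(S)$, both inequalities follow. Averaging over $S$ gives the bound in terms of $\tau_\epsilon$.

The policy uses $n+1$ minimum cuts and $O(m)$ graph searches. If running time is unrestricted, use an exact offline optimum instead, with $k=k_d$. ∎

## Appendix D: Most virality levels

*Proof of Theorem 4.* Put $\eta'=\eta/3$ and $g(t)=\ln(\tau(t)+\eta')$. Adding live edges cannot decrease $\mathrm{OPT}$, so $g$ is nondecreasing. Its total increase is at most $G=\ln(1+n/\eta')$.

Choose $\epsilon$ so that $\gamma=\ln(1+\epsilon)$ lies between $\gamma_0/2$ and $\gamma_0$, where $\gamma_0=\beta\ln(1+\eta')/G$. Since $\gamma_0\le\frac12$, we have $\epsilon\le1$. For every $R>0$,

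$$\int_{-R}^{R}\big(g(t+\gamma)-g(t)\big)\,dt=\int_0^\gamma\big(g(R+t)-g(-R+t)\big)\,dt\le\gamma G.$$

The integrand on the left is nonnegative. Hence the set $B=\{t:g(t+\gamma)-g(t)>\ln(1+\eta')\}$ has measure at most $\beta$.

For $t\notin B$ we have $\tau(t+\gamma)\le(1+\eta')\tau(t)+\eta'^2$. At virality $t$, the handicapped value $\tau_\epsilon$ equals $\tau(t+\gamma)$. Apply Theorem 2 with parameters $\epsilon$, $\eta'$ and $\delta=\eta'/n$. The expected loss is at most

$$(1+\eta')^2\tau(t)+(1+\eta')\eta'^2+\eta'\le(1+\eta)\tau(t)+\eta.$$

Since $1/\epsilon=O\big(\frac1{\beta\eta}\log\frac n\eta\big)$, the budget is as stated. ∎

## Appendix E: Lower bound

*Proof of Theorem 5.* Write $k=k_d$, and set

$$h=\lfloor1/\epsilon\rfloor,\quad\lambda=\Big\lfloor\frac{\ln n}{100}\Big\rfloor,\quad d=h\lambda,\quad w=dh,\quad K=\Big\lfloor\frac{kd}{32}\Big\rfloor,\quad T=\lceil3e^{24\lambda}\ln n\rceil.$$

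Then $24\le h\le n^{1/2000}$ and $K=\Theta(k\ln(n)/\epsilon)$. We prove the bound for budget $K$.

**The network.** There are $k$ disjoint *chains*. Each has groups $W_1,\dots,W_T$ of $K+1$ voters and a final group $W_{T+1}$ of $\lfloor n/(2k)\rfloor$ voters. The groups $W_1$ are the seeds, and only the final groups have $\theta_v=1$.

Between $W_i$ and $W_{i+1}$ lies a *stage*. It consists of one *gate* voter and layers $U_0,\dots,U_h$, where $|U_0|=d$ and the other layers have size $w$. Its edges are:

- all edges from $W_i$ to the gate and to $U_0$, with probability 1;
- all edges from $U_j$ to $U_{j+1}$ for $0\le j<h$, with probability $1/w$;
- all edges from the gate and from $U_h$ to $W_{i+1}$, with probability 1.

The number of voters outside the final groups is $kT(K+2+d+hw)$. Since $e^{24\lambda}\le n^{0.24}$ and $k\le n^{1/4}$, this is $O(n^{3/4})$. Add isolated voters to reach exactly $n$.

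**The clairvoyant.** Call a stage *dead* if it has no live path from $U_0$ to $U_h$. Let $q=\phi_\epsilon(1/w)$, so that $wq\le1+\epsilon$. Define $u_0=1$ and $u_{j+1}=1-(1-qu_j)^w$.

Any given $a$ voters of $U_{h-j}$ have no live path to $U_h$ with probability at least $(1-u_j)^a$, where $0^0=1$. This follows by induction on $j$. The number of voters they reach in the next layer is at most their number of live edges, which is $\mathrm{Bin}(aw,q)$, and

$$\mathbb E\big[(1-u_{j})^{\mathrm{Bin}(aw,q)}\big]=(1-u_{j+1})^a.$$

To bound $u_h$, let $X$ count the successes in $w$ independent trials of probability $qu_j$. Given $X\ge1$, the index of the first success has a nonincreasing mass function, so its mean is at most $(w+1)/2$. Therefore

$$\frac{wqu_j}{u_{j+1}}=\mathbb E[X\mid X\ge1]\ge1+\frac{w-1}2\,qu_j.$$

Dividing by $wqu_j$ gives

$$\frac1{u_{j+1}}\ge\frac1{(1+\epsilon)u_j}+\frac14.$$

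Hence $1/u_h\ge\frac h4(1+\epsilon)^{-h}\ge h/12$. Each stage is independently dead with probability at least $(1-12/h)^d\ge e^{-24\lambda}$.

By the choice of $T$, every chain has a dead stage except with probability $kn^{-3}\le n^{-2}$. Immunizing the gate of one dead stage in each chain gives loss 0.

**The real-time defender.** Charge each block to its recipient and each immunization to the voter immunized.

Consider the stage after $W_i$, and suppose some voter of $W_i$ becomes active, first in round $t$. Call the stage *contested* if its gate does not become active in round $t+1$. This is settled before any random attempt in the stage is made. It also requires an intervention charged to the gate, so at most $K$ stages are contested.

Let $a_j$ be the number of voters of $U_j$ who become active in round $t+1+j$. Let $b_j$ be the number of interventions charged to $U_0\cup\dots\cup U_j$ up to that moment. Call the stage *stopped* if it is contested and $a_h=0$. Call it *cheaply stopped* if in addition $b_h\le d/8$.

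We claim that, given the history at the moment a stage becomes contested, it is cheaply stopped with probability at most $1/d$.

We have $a_0+b_0\ge d$. Let $X_j$ be the number of voters in $U_{j+1}$ who receive a successful attempt in round $t+1+j$. No voter of that layer can have been exposed earlier. So, given the history before these attempts,

$$X_j\sim\mathrm{Bin}\big(w,\ 1-(1-1/w)^{a_j}\big).$$

Each of these voters becomes active in the next round or is charged an intervention. Hence $a_{j+1}+b_{j+1}\ge X_j+b_j$.

Because $w=dh$, the conditional mean of $X_j$ is at least $(1-\frac1{2h})\min\{a_j,d\}$. Put $\sigma_j=\frac1h(1-\frac1h)^{h-j}$, so that $\frac1{4h}\le\sigma_0\le\dots\le\sigma_h=\frac1h$. For $\sigma\le1/h$ we have $1-e^{-\sigma}\ge\sigma(1-\frac1{2h})$. The binomial moment generating function now gives

$$\mathbb E\big[e^{-\sigma_{j+1}X_j}\mid\text{history}\big]\le e^{-\sigma_j\min\{a_j,d\}}\le e^{-\sigma_ja_j}+e^{-\sigma_0d}.$$

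Let $\Psi_j=e^{-\sigma_j(a_j+b_j)}$. Then $\Psi_0\le e^{-\sigma_0d}$ and $\mathbb E[\Psi_{j+1}]\le\mathbb E[\Psi_j]+e^{-\sigma_0d}$. So $\mathbb E[\Psi_h]\le(h+1)e^{-\lambda/4}$.

A cheaply stopped stage has $\Psi_h\ge e^{-\lambda/8}$. By Markov's inequality, this has probability at most $(h+1)e^{-\lambda/8}$. For large $n$ that is at most $1/d$, because $e^{-\lambda/8}=O(n^{-1/800})$ and $d(h+1)=O(n^{1/1000}\ln n)$. This proves the claim.

The expected number of cheaply stopped stages is therefore at most $K/d\le k/32$. With probability at least $7/8$ there are fewer than $k/4$ of them. Every other stopped stage uses more than $d/8$ interventions, so there are at most $8K/d\le k/4$ of those. Thus, with probability at least $7/8$, at least $k/2$ chains have no stopped stage.

Consider such a chain. The group $W_1$ has an active voter, because it has $K+1$ seeds. If $W_i$ has an active voter, then the next gate or some voter of the next layer $U_h$ becomes active. Every voter of $W_{i+1}$ then becomes active or is charged an intervention. The groups are larger than the budget, so this continues to the final group. The loss is therefore at least

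$$\frac k2\Big\lfloor\frac n{2k}\Big\rfloor-K\ge\frac n5$$

for sufficiently large $n$. ∎
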